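# A sharp limit on the correct convergence neighborhood of the population EM algorithm with learned weights and covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Gaussian mixtures of small overlap, the EM algorithm is a contraction near the true parameters, and Ma and Fu observed that this neighborhood grows as the overlap shrinks. We find where the growth ends for the population EM algorithm that updates the weights, the means and the full covariance matrices. The true mixtures considered have $K$ components in $\mathbb R^d$, identity covariances, nearly equidistant means at minimum distance $D$, and weights at least $D^{-3}$. Here $D$ exceeds a fixed power of $Kd/\varepsilon$, and the initial weights and covariances have relative error at most $\varepsilon$. If every initial mean is within $(1/2-\varepsilon)D$ of its true value, the algorithm converges correctly. At radius $(1/2+\varepsilon)D$, deciding whether it converges correctly is PSPACE-hard, even when the true parameters are given and the overlap is as small as we please. In the hard instances $K$ and $d$ grow, and the proof of permanent failure uses an exact symmetry of the mixture and the start.

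*Keywords:* EM algorithm; Gaussian mixture; Overlap measure; Correct convergence; PSPACE-hardness

## 1. Introduction

The expectation-maximization (EM) algorithm [1] is the usual way to fit a Gaussian mixture. Its general theory guarantees only stationary limit points [2], but much more is known when the components overlap little [3,4]. In particular, Ma and Fu [5] showed that the iteration is then a contraction near the consistent solution. Their simulations indicate that this correct convergence neighborhood widens as the overlap decreases. They closed by asking for a computable overlap measure that would give a condition for correct convergence.

Later work has quantified the neighborhood [6–11]. For known weights and identity covariances, Segol and Nadler [9] allow each initial mean to be off by almost half the separation. They note that the algorithm can fail at one half, and they leave open a precise description of the region of attraction. Kwon and Caramanis [10] treat learned weights and spherical variances at radius $1/16$, and Bing et al. [11] treat a learned common covariance.

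Farther from the truth, the likelihood with fixed weights has spurious local maxima. At these, several components fit one Gaussian while one component fits several [12,13]. Such obstacles need not survive when more parameters are learned. Balanov and Bendory [14] prove that on the line, with known variance, learning the weights makes the population algorithm converge correctly from every start with positive weights and distinct means.

One might therefore hope that, for the full algorithm at very small overlap, the local theory extends to a tractable description of all good starts. In this paper we prove that no such description exists unless P = PSPACE. We also locate the radius at which the difficulty appears. Within one class of mixtures, the algorithm is a contraction up to radius $1/2-\varepsilon$ (Theorem 1), and correct convergence is PSPACE-hard to decide at radius $1/2+\varepsilon$ (Theorem 2). Theorem 1 is a routine extension of the local theory, included to show that Theorem 2 is sharp.

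The closest earlier hardness result is that of Roughgarden and Wang [15], who proved that computing the outcome of the $k$-means method on worst-case data is PSPACE-complete. Here the model is correctly specified, all parameters are learned, the start is near the truth, and the only question is whether the truth is found.

Two ingredients have precedents. Geometrically decreasing weights are a known device for making a symmetric network compute [16,17], and EM dynamics with a component of tiny weight were studied in [18]. In our construction the computation is carried by the learned covariances. Components of tiny weight wait until it ends, and then either complete the correct fit or fall into a configuration of the type described in [12,13].

Section 2 gives the model and two combinatorial lemmas. Section 3 contains the theorems, and Section 4 concludes.

## 2. Gaussian mixture, definitions and lemmas

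Write a mixture of $K\ge2$ Gaussians in $\mathbb R^d$ and its posterior probabilities as

$$P(x|\Theta)=\sum_{j=1}^K f_j(x),\qquad f_j(x)=\alpha_jP(x|m_j,\Sigma_j),\qquad h_j(x)=\frac{f_j(x)}{P(x|\Theta)} .$$

The true parameters are $\Theta^*$. We reserve the word *component* for the fitted functions $f_j$.

For a finite measure $\nu$, let $G[\nu]$ be the multiple of a Gaussian density with the same mass, mean and covariance as $\nu$. The population EM iteration $\Theta^{(k+1)}=M(\Theta^{(k)})$ is the large sample limit of the standard one:

$$f_j^{(k+1)}=G\big[h_j^{(k)}P(\cdot|\Theta^*)\big],\qquad j=1,\dots,K. \tag{1}$$

It *converges correctly* if $\Theta^{(k)}$ tends to $\Theta^*$ up to a relabeling.

Let $D$ and $D_{\max}$ be the smallest and largest distances between true means. The overlap measure of [4,5] is

$$e(\Theta^*)=\max_{i\ne j}\int h_i(x)h_j(x)P(x|\Theta^*)\,dx,$$

with the posteriors evaluated at $\Theta^*$.

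**Definition 1.** Let $0<\varepsilon\le1/10$. We call $\Theta^*$ *$\varepsilon$-separated* if, for all $i$,

$$\Sigma_i^*=I,\qquad D\ge(1-\varepsilon)D_{\max},\qquad \alpha_i^*\ge D^{-3},\qquad D\ge(Kd/\varepsilon)^{C_0},$$

where $C_0$ is a sufficiently large absolute constant.

For such a mixture, write $\phi_i=P(\cdot|m_i^*,I)$. At $\Theta^*$ we have $h_ih_jP\le\sqrt{\phi_i\phi_j}$, so $e(\Theta^*)\le\exp(-D^2/8)$. In particular, every weight is at least $(8\log(1/e(\Theta^*)))^{-3/2}$.

**Definition 2.** The neighborhood $\mathcal N_\varepsilon(\lambda)$ consists of all $\Theta$ such that, for every $j$,

$$|\alpha_j-\alpha_j^*|\le\varepsilon\alpha_j^*,\qquad \|\Sigma_j-I\|\le\varepsilon,\qquad \|m_j-m_j^*\|\le\lambda D .$$

Matrix norms are operator norms.

We reduce from the problem of deciding a quantified Boolean formula

$$\Psi=\exists y_1\forall y_2\cdots\exists y_{r-1}\forall y_r\ \psi(y),$$

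which is PSPACE-complete [19]. In the next two lemmas, $\delta\le1/10$ is the reciprocal of a positive integer. All constructed numbers are rational, and the constructions take time polynomial in $|\Psi|$ and $\log(1/\delta)$.

**Lemma 1.** *From $\Psi$ and $\delta$ one can construct an integer $T$, a symmetric $n\times n$ matrix $J$, weights $\omega_i\ge2/\delta$, thresholds $\theta_i$ and two indices $\mathsf Y,\mathsf N$ with the following properties. The size $n$ depends only on $\Psi$. We have $J_{ii}=1$, and $|J_{ij}|\le\delta/4$ for $i\ne j$. Define*

$$F_i(z)=\sum_jJ_{ij}\omega_jz_j-\theta_i,\qquad z(0)=0,\qquad z_i(t+1)=\mathbf 1\{F_i(z(t))>0\}.$$

*Then there is $\tau\le T$ such that $|F_i(z(t))|\ge1$ for all $i$ and $t\le\tau$, and $z_{\mathsf Y}(t)=z_{\mathsf N}(t)=0$ for $t<\tau$. The pair $(z_{\mathsf Y}(\tau),z_{\mathsf N}(\tau))$ equals $(1,0)$ if $\Psi$ is true and $(0,1)$ otherwise.*

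**Proof.** *A search that evaluates $\Psi$.* Give each leaf $y\in\{0,1\}^r$ of the binary tree the value $\psi(y)$, and each inner node the NAND of its children. Since $r$ is even, the root has the truth value of $\Psi$.

Call $y$ *admissible* if the node $(y_1,\dots,y_{j-1},0)$ has value 1 whenever $y_j=1$. The leaf $0$ is admissible. Put $v_j=(\psi(y)+r-j)\bmod 2$. Let $j(y)$ be the largest $j\ge1$ with $y_j=0$ and $v_j=1$, or $0$ if there is none.

For admissible $y$, the node $(y_1,\dots,y_j)$ has value $v_j$ for all $j\ge j(y)$. This follows by downward induction. For $j>j(y)$, either $v_j=0$ and the parent has value 1, or $v_j=y_j=1$ and the parent has value 0.

Thus $v_0$ is the answer if $j(y)=0$. Otherwise the *successor* $(y_1,\dots,y_{j(y)-1},1,0,\dots,0)$ is admissible and lexicographically larger. Take a circuit of $s$ NAND gates, with $s$ polynomial in $|\Psi|$, whose output gates compute

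$$C_j=\mathbf 1\{j(y)=j\}\ \ (1\le j\le r),\quad C_{\mathsf Y}=\mathbf 1\{j(y)=0,v_0=1\},\quad C_{\mathsf N}=\mathbf 1\{j(y)=0,v_0=0\}.$$

*A network that runs the search.* The binary units are, in order:

- the registers $p_1,y_1,q_1,\dots,p_r,y_r,q_r$;
- the gates, in topological order;
- the timers $o_1,\dots,o_s$;
- the signals $\ell_1,\dots,\ell_r,\ell_{\mathsf Y},\ell_{\mathsf N}$, of which the last two are the units $\mathsf Y,\mathsf N$.

Put $\Pi_j=\sum_{i<j}(y_i-q_i)$ and $\Pi=\Pi_{r+1}$. Each unit has an integer affine form in the earlier units, as in Table 1.

Table 1. The forms of the units, with $o_0=1$.

| Unit | Form |
|---|---|
| $p_j$ | $-\Pi_j$ |
| $y_j$ | $p_j-\Pi_j$ |
| $q_j$ | $y_j-\Pi_j$ |
| gate with inputs $z',z''$ | $2-z'-z''$ |
| $o_j$ | $o_{j-1}-\Pi$ |
| $\ell_j$, including $j=\mathsf Y,\mathsf N$ | $o_s+C_j-1-\Pi$ |

All units are updated simultaneously. The unit $p_j$ becomes $p_j\vee y_j\vee\ell_j$ if $\Pi_j=0$, and becomes 0 if $\Pi_j\ge1$. Every other unit becomes 1 exactly when its form is at least 1.

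Say that the network *rests at $y$* if $p=y=q$ and all timers and signals are 0. Initially it rests at $0$. After $s$ steps from rest, the gates are correct and $o_s=1$ for the first time. One step later exactly one signal is on. If it is $\ell_{\mathsf Y}$ or $\ell_{\mathsf N}$, we have reached $\tau$.

If it is $\ell_j$ with $j\le r$, the next two steps turn on $p_j$ and then $y_j$. Now $\Pi_i=1$ for $i>j$ and $\Pi_i=0$ for $i\le j$. The following step turns on $q_j$ and clears all later registers, timers and signals. The network then rests at the successor of $y$. Hence $\tau\le T=2^r(s+4)$, and the output is correct.

*Symmetric couplings.* Number the units $1,\dots,n$. Let $g_i$ be the form of unit $i$ and $a_{ij}$ its coefficient of $z_j$, so that $|a_{ij}|\le2$. Put $\eta=\delta/(32n)$ and

$$\omega_i=\eta^i,\qquad J_{ij}=J_{ji}=4a_{ij}\eta^{i-j}\quad(j<i).$$

For each $j\le r$, change the entry joining $p_j$ and $\ell_j$ from $0$ to $\eta^n$.

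For a unit $i$ other than the $p_j$, choose $\theta_i$ so that

$$\eta^{-i}F_i(z)=z_i+4g_i(z)-2+\rho_i(z).$$

Here $\rho_i$ collects the terms from later units and from the changed entries, and $|\rho_i|\le8n\eta^2+\eta\le1/2$.

The only form that involves $p_j$ is that of $y_j$. So, if $p_j$ is unit $i$ and $\ell_j$ is unit $l$, we can choose $\theta_i$ so that, exactly,

$$\eta^{-i}F_i(z)=p_j-4\Pi_j+4\eta^2y_j+\eta^{n+l-i}(\ell_j-\tfrac12).$$

These expressions have the signs required by the update rules, and $|F_i|\ge\eta^{2n}/2$. Multiplying all $\omega_i$ and $\theta_i$ by $\eta^{-3n}$ gives the stated bounds. ∎

We next define the discrete process that the EM algorithm will follow.

**Definition 3.** A *hosting game* has finitely many *guests*. Each guest $b$ has a weight $\omega_b\ge1$ and two *hosts*, its *launcher* $u(b)$ and its *refuge* $a(b)$. All these hosts are distinct. We are also given a symmetric kernel $\kappa(b,b')$ and a bias $\beta(b,H)$ for each guest $b$ and each host $H$.

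At time 1 every guest is at its launcher and every refuge is *open*. The score of $H$ for $b$ is

$$S(b,H)=\beta(b,H)+\sum_{b'\text{ at }H}\omega_{b'}\kappa(b,b')+\mathbf 1\{H\text{ is an open refuge}\}. \tag{2}$$

In each round, all guests still in play simultaneously choose their host of highest score and move there. A guest that chooses a refuge *settles*: it leaves the game, and the refuge is closed after that round. If two refuges tie for the highest score, the guest chooses both.

**Lemma 2.** *From $\Psi$ and $\delta$ one can construct a hosting game with $2n+7$ guests, in which $\kappa(b,b)=4$ and $1-3\delta\le\kappa(b,b')\le1-\delta$ for $b\ne b'$. It has three special guests $c_0,c_+,c_-$, and is invariant under exchanging $c_+$ and $c_-$ together with their hosts. All guests have settled by some time $k_*\le T+4$. No closed refuge is ever chosen, and a chosen host always beats every unchosen one by at least $1/2$. Moreover:*

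*(a) If $\Psi$ is true, there are no ties, and every guest $b$ settles at $a(b)$.*

*(b) If $\Psi$ is false, the same holds with two exceptions. In the next-to-last round $c_0$ chooses both $a(c_+)$ and $a(c_-)$. In the last round $c_+$ and $c_-$ both choose $a(c_0)$.*

**Proof.** Take the network of Lemma 1. The guests are:

- $b_i$ and $\bar b_i$, of weight $\omega_i$, for each unit $i$;
- $c_0,c_+,c_-$, of weight 1;
- $t_0,t_1$, of weight $\Omega$;
- $s_0,s_1$, of weight $\Omega'$.

The numbers $\Omega,\Omega'$ are fixed below. Write $A_0=u(s_0)$ and $A_1=u(s_1)$.

For $z\in\{0,1\}^n$, let $\mathcal P(z)$ be the following placement. The guest $b_i$ is at $A_{z_i}$ and $\bar b_i$ is at $A_{1-z_i}$. The guests $t_0,c_0,c_\pm$ are at $A_0$, the guest $t_1$ is at $A_1$, and $s_0,s_1$ have settled.

Put $\kappa_0=1-2\delta$. The off-diagonal kernel entries equal $\kappa_0$, except for the following entries and their transposes:

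$$\begin{aligned}
&\kappa(b_i,b_j)=\kappa(\bar b_i,\bar b_j)=\kappa_0+(4-\kappa_0)J_{ij},\\
&\kappa(t_0,b_j)=\kappa(t_1,\bar b_j)=\kappa_0+2/\omega_j\qquad(j=\mathsf Y,\mathsf N),\\
&\kappa(c_\pm,b_{\mathsf Y})=\kappa_0+2/\omega_{\mathsf Y},\qquad \kappa(c_0,b_{\mathsf N})=\kappa_0+2/\omega_{\mathsf N},\\
&\kappa(b,s_l)=\kappa_0+\delta\qquad\text{if $b$ is at $A_l$ in }\mathcal P(0).
\end{aligned}$$

Turning on $z_j$ adds $\omega_j(\kappa(b,b_j)-\kappa(b,\bar b_j))$ to $S(b,A_1)$ and subtracts it from $S(b,A_0)$. We can therefore choose biases so that, in every placement $\mathcal P(z)$,

$$\begin{aligned}
&S(b_i,A_1)=S(\bar b_i,A_0)=(4-\kappa_0)F_i(z),\\
&S(b_i,A_0)=S(\bar b_i,A_1)=-(4-\kappa_0)F_i(z),\\
&S(t_0,A_0)=S(t_1,A_1)=2-2z_{\mathsf Y}-2z_{\mathsf N},\\
&S(c_\pm,A_0)=2-2z_{\mathsf Y},\qquad S(c_0,A_0)=2-2z_{\mathsf N}.
\end{aligned}\tag{3}$$

Let $\Omega=8\sum_i(\omega_i+|\theta_i|)+4$, which is at least twice every value in (3). For the refuges, put

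$$\beta(b,a(b))=0\ \ (b\ne c_0),\qquad \beta(c_0,a(c_\pm))=0,\qquad \beta(c,a(c_0))=-\tfrac12\ \ (c=c_0,c_\pm).$$

Let $\beta_{\max}$ be the largest absolute value of the biases chosen so far, and put $\Omega'=(2\beta_{\max}+2)/\delta$. Give all remaining pairs the bias $-4\sum_b\omega_b-2$. Their scores never exceed $-1$.

We now follow the game. In the first round $s_0$ and $s_1$ settle at their refuges. Every other guest chooses its place in $\mathcal P(0)$, because of the extra score $\delta\Omega'$ there. No refuge ever scores more than 1. By (3) and Lemma 1, the placement at time $t+2$ is therefore $\mathcal P(z(t))$ for $0\le t\le\tau$.

In the next round $t_0$ and $t_1$ settle at their refuges. If $\Psi$ is true, $c_\pm$ settle at $a(c_\pm)$ and $c_0$ stays. If $\Psi$ is false, $c_0$ chooses both $a(c_\pm)$, and $c_\pm$ stay.

The departure of $t_0,t_1$ lowers every score at $A_0$ and $A_1$ by at least $\Omega/2$, so these scores are now at most 0. Hence each $b_i$ and $\bar b_i$ settles at its refuge in the following round. For the remaining special guests, the closed refuges $a(c_\pm)$ score at most 0, while $a(c_0)$ scores $1/2$. They choose $a(c_0)$ in the same round. Thus $k_*=\tau+4$, and all margins are at least $1/2$. ∎

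## 3. Main results

Both proofs use a size bound $B\ge20$, with $K,d\le B$, and a scale $R\ge B^{C_0}$. All true means have norm at most $2R$. We write $O^*(y)$ for a quantity bounded in norm by $B^cy$, where $c$ denotes absolute constants independent of $C_0$. By taking $C_0$ large, we make each such factor $B^c$ smaller than any fixed positive power of $R$ that occurs below.

A number is *negligible* if its absolute value is at most $R^c\exp(-R^{3/4})$. A signed measure $\nu$ is negligible if $\int(1+\|x\|^4)\,d|\nu|$ is. Put

$$U_i=\{x:\|x-m_i^*\|\le R^{2/5}\}.$$

A standard Gaussian vector $\xi$ satisfies $\mathbb E\exp(\|\xi\|^2/4)=2^{d/2}$. So any Gaussian with mean within 1 of $m_i^*$ and covariance at most $2I$ has a negligible part outside $U_i$. In (1) we may therefore restrict each $\phi_i$ to $U_i$, with negligible error.

**Theorem 1.** *If $\Theta^*$ is $\varepsilon$-separated, then $M$ maps $\mathcal N_\varepsilon(1/2-\varepsilon)$ into itself, with Euclidean Lipschitz constant at most $\exp(-\sqrt D)$. In particular, the population EM algorithm converges to $\Theta^*$ from every point of this set.*

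**Proof.** Translate so that $m_1^*=0$, and take $B=Kd/\varepsilon$ and $R=D$. Let $\Theta$ lie in the set. The squared Mahalanobis distance from $m_i^*$ to component $i$ is at most

$$(1/2-\varepsilon)^2D^2/(1-\varepsilon)\le(1-2\varepsilon)D^2/4 .$$

To any other component it is at least

$$(1/2+\varepsilon)^2D^2/(1+\varepsilon)\ge(1+2\varepsilon)D^2/4 .$$

Moving within $U_i$ changes these distances by $O^*(D^{7/5})$. The log-weights and log-determinants are $O^*(\log D)$. Hence $1-h_i\le\exp(-\varepsilon D^2/4)$ on $U_i$.

For all $i$ and $j$,

$$\|\nabla_\Theta h_j\|\le2h_j(1-h_j)\max_l\|\nabla_\Theta\log f_l\|\le(1-h_i)\,O^*(D^3+\|x\|^2).$$

Integrating against each $\phi_i$ shows that the moments of order at most two of $h_jP(\cdot|\Theta^*)$ have negligible derivatives. The mass of this measure is at least $D^{-3}/2$. So the derivative of $M$ is negligible throughout the set.

The set is convex, has diameter $O^*(D)$, and contains the fixed point $\Theta^*$. The mean value theorem gives the Lipschitz bound. It also shows that $\|M(\Theta)-\Theta^*\|$ is negligible, so $M(\Theta)$ lies in the set. ∎

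We now turn to the other side of the radius $1/2$.

**Theorem 2.** *Let $\varepsilon\le1/10$ be the reciprocal of a positive integer, and let $\Psi$ be a quantified Boolean formula. In time polynomial in $|\Psi|$ and $\log(1/\varepsilon)$ one can compute an integer $R_0$ with the following property. For every perfect square $R\ge R_0$, one can compute in time polynomial in $|\Psi|$ and $\log R$ a rational $\varepsilon$-separated $\Theta^*$ with $D\ge R$, and a rational start $\Theta^{(0)}\in\mathcal N_\varepsilon(1/2+\varepsilon)$ with the true weights, such that the population EM iterates behave as follows.*

*(a) If $\Psi$ is true, then $\Theta^{(k)}\to\Theta^*$.*

*(b) If $\Psi$ is false, then some true mean is at distance at least $D/3$ from every fitted mean for all large $k$.*

*Consequently, deciding correct convergence from $(\Theta^*,\Theta^{(0)})$, with $K$ and $d$ part of the input, is PSPACE-hard for $\varepsilon$-separated mixtures and starts in $\mathcal N_\varepsilon(1/2+\varepsilon)$. This remains so under any fixed positive upper bound on $e(\Theta^*)$.*

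**Proof.** Put $K=6n+21$, $d=K+1$ and $\delta=\min\{\varepsilon/2,1/(10K)\}$, and take the game of Lemma 2. Its guests and hosts index both the true Gaussians and the components.

Let $B$ be an integer bounding $Kd/\delta$, $T+4$, and the absolute values of all weights and biases of the game. Then $\log B$ is polynomial in $|\Psi|$ and $\log(1/\varepsilon)$. Put $R_0=B^{C_0}$, with $C_0$ an integer.

**Step 1: the mixture.** Multiplying all true and fitted weights by one constant commutes with (1). We may thus use the unnormalized weights

$$\alpha_H^*=1\ \text{ for hosts},\qquad \alpha_b^*=R^{-5/2}\omega_b\ \text{ for guests}.$$

Let $\Gamma$ be the symmetric $K\times K$ matrix with unit diagonal and off-diagonal entries

$$\Gamma_{HH'}=0,\qquad \Gamma_{bH}=\tfrac12R^{-1/2}\beta(b,H),\qquad \Gamma_{bb'}=\sqrt{\kappa(b,b')}-1 .$$

Then $\|\Gamma-I\|\le1/4$. Round the square roots to precision $R^{-2}$, and sum $O(\log R)$ terms of the binomial series for $\Gamma^{1/2}$. Let $\mu_i\in\mathbb Q^d$ be the columns of the result, with a last coordinate $0$ appended. They are linearly independent, and their Gram matrix is $\Gamma+O^*(R^{-2})$.

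Set $m_i^*=R\mu_i$ and $\Sigma_i^*=I$. For all guests $b,b'$, possibly equal, and all hosts $H$,

$$\begin{aligned}
\|\mu_b-\mu_H\|^2&=2-R^{-1/2}\beta(b,H)+O^*(R^{-2}),\\
\langle\mu_b-\mu_H,\mu_{b'}-\mu_H\rangle^2&=\kappa(b,b')+O^*(R^{-1/2}).
\end{aligned}\tag{4}$$

Up to $O^*(R^{-2})$, the squared distance between two hosts is 2, and that between two guests lies in $[2+\delta,2+4\delta]$. After normalization of the weights, the mixture is therefore $\varepsilon$-separated, with $D\ge R$.

**Step 2: the start.** Let $e_d$ be the last coordinate vector. Define $w$ by

$$\langle w,\mu_b\rangle=1\ \text{ for guests},\qquad \langle w,\mu_H\rangle=0\ \text{ for hosts},\qquad \langle w,e_d\rangle=-1/(2\delta).$$

Then $w=O^*(1)$. Put $\bar\mu_b=(\mu_b+\mu_{a(b)})/2+\delta e_d$, so that $\langle w,\bar\mu_b-\mu_{a(b)}\rangle=0$. Each component starts with its true weight, and with the mean and covariance in Table 2.

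Table 2. The three initial components associated with a guest $b$.

| Component | Mean | Covariance |
|---|---|---|
| $f_{u(b)}$ | $R\mu_b+(\frac12-\delta)R(\mu_{u(b)}-\mu_b)$ | $I$ |
| $f_{a(b)}$ | $R\bar\mu_b$ | $I$ |
| $f_b$ | $R\bar\mu_b+\Delta$, where $\Delta=R^{-1/2}\delta^{-1}e_d$ | $(I-R^{-1/2}ww^{\mathrm T})^{-1}$ |

This start is rational and lies in $\mathcal N_\varepsilon(1/2+\varepsilon)$.

Consider the coordinate permutation that exchanges $c_+,c_-$ and their hosts. Combined with the same exchange of labels, it preserves both $\Theta^*$ and $\Theta^{(0)}$. It therefore preserves every iterate. In particular, $f_{c_+}$ and $f_{c_-}$ always have equal weights.

Let $L_b=\log(f_b^{(0)}/f_{a(b)}^{(0)})$. With $\xi=x-m_{a(b)}^*$, direct calculation gives

$$L_b(x)=-R^{1/2}+\gamma_b+\langle\Delta,\xi\rangle+\tfrac12R^{-1/2}\langle w,\xi-\Delta\rangle^2, \tag{5}$$

where $\gamma_b=O^*(\log R)$ is constant. Thus $L_b=O^*(R^{3/2})$ on every $U_i$. More precisely,

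$$L_b=\begin{cases}-R^{1/2}+O^*(R^{3/10})&\text{on }U_{a(b)},\\[2pt] \tfrac12R^{3/2}+O^*(R^{9/10})&\text{on }U_{b'},\text{ for every guest }b'.\end{cases}\tag{6}$$

**Step 3: the induction hypothesis.** Put $\zeta=\exp(-R^{1/4})$. Write $f\approx g$ if the log-weights, means and covariances of $f$ and $g$ differ by at most $\zeta$. We claim that for $1\le k<k_*$, the iterate $\Theta^{(k)}$ represents the game at time $k$ in the following sense.

(R1) For every host $H$, we have $f_H\approx G\big[\phi_H+\sum_{b\text{ at }H}\alpha_b^*\phi_b\big]$.

(R2) If $a(b)$ is open, then $\log(f_b/f_{a(b)})-L_b$, as a quadratic polynomial in $x-m_{a(b)}^*$, has coefficients of absolute value at most $k\zeta$.

(R3) If $b$ has settled at $a(b)$, then $f_b\approx\alpha_b^*\phi_b$.

(R4) If $c_0$ has settled at $a(c_\pm)$, then $f_{c_+}$ and $f_{c_-}$ have weights in $[\alpha_{c_0}^*/4,\alpha_{c_0}^*]$, means within 1 of $m_{c_0}^*$, and covariances between $I/4$ and $(1+R^{-1/30})I$.

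Condition (R4) is needed only when $\Psi$ is false and $k=k_*-1$. Condition (R2) also holds at $k=0$.

**Step 4: a waiting component keeps its likelihood ratio.** Let $H=a(b)$, and suppose that (R2) holds for $b$ at a time $k\le B$. Suppose also that:

- on $U_H$, every component other than $f_H,f_b$ is at most $\exp(-R)f_H$;
- on every other $U_i$, both $h_H$ and $h_b$ are at most $\exp(-R)$.

We show that $f_H^{(k+1)}\approx\phi_H$ and that (R2) holds for $b$ at time $k+1$.

Write $L=\log(f_b/f_H)$. By (6), on $U_H$ we have $h_H=1$ and $h_b=\exp(L)$, each up to relative error $\exp(-R^{1/2}/2)$.

By (5) and (R2), $\exp(L)\phi_H$ is itself a multiple of a Gaussian density. Its mass is $\exp(-R^{1/2}+O^*(\log R))$, its mean is $m_H^*+O^*(R^{-1/2})$, and its covariance is $I+O^*(R^{-1/2})$.

All contributions from outside $U_H$ are negligible. Even after division by this mass, they are smaller than $\exp(-R^{1/2})$. Thus the log-weights, means and covariances of $f_H^{(k+1)}$ and $f_b^{(k+1)}$ are within $\exp(-R^{1/3})$ of those of $\phi_H$ and $\exp(L)\phi_H$, respectively. The coefficients of $L$ consequently change by at most $\zeta$, as required.

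**Step 5: the first iteration.** On $U_i$,

$$\log f_j^{(0)}=-\tfrac12\|m_i^*-m_j^{(0)}\|^2+O^*(R^{3/2}).$$

In units of $R^2$ and up to $O^*(R^{-1/2})$, the squared distances here are as follows.

- From a guest $b$ to $f_{u(b)}$, it is at most $1/2-\delta$. From $b$ to $f_{a(b)}$ or $f_b$, it is $1/2+\delta^2$.
- From a host $H$ to $f_H$, and from $a(b)$ to $f_b$, it is at most $0.6$.
- All others are at least $1.4$.

Hence $f_{u(b)}$ receives the Gaussians $u(b)$ and $b$, up to a negligible measure, and Step 4 applies to every refuge. This proves the claim for $k=1$.

**Step 6: one iteration plays one round.** Assume that the claim holds at a time $k<k_*$.

First let $i$ be a host or a settled guest. On $U_i$, the component that holds $i$ according to (R1) or (R3), or each of the two in (R4), has logarithm at least $-O^*(R^{4/5})$. Every other component has logarithm at most $-R^2/2$, except for $f_b$ when $i=a(b)$ is open. In that case $h_b\le\exp(-R^{1/2}/2)$ on $U_i$, by (6).

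Now let $b$ be a guest still in play. By (R1), $f_H$ has weight $1+O^*(R^{-5/2})$ and mean $R\mu_H+O^*(R^{-3/2})$. Its inverse covariance is

$$I-R^{-1/2}\sum_{b'\text{ at }H}\omega_{b'}(\mu_{b'}-\mu_H)(\mu_{b'}-\mu_H)^{\mathrm T}+O^*(R^{-1}).$$

Using (4), we obtain on $U_b$

$$\log f_H=-R^2+\tfrac12R^{3/2}\Big(\beta(b,H)+\sum_{b'\text{ at }H}\omega_{b'}\kappa(b,b')\Big)+O^*(R^{7/5}). \tag{7}$$

If $H=a(b')$ is open, then (R2) and (6) show that $\log f_{b'}$ exceeds (7) by $\frac12R^{3/2}+O^*(R^{9/10})$. This is the last term of the score (2).

So let an open refuge $a(b')$ be represented by $f_{b'}$, and any other host $H$ by $f_H$. On $U_b$, the representative of $H$ has logarithm

$$-R^2+\tfrac12R^{3/2}S(b,H)+O^*(R^{7/5}).$$

The components in (R3) and (R4) have logarithm at most $-(1+\delta/4)R^2$ there, because the squared distances between guests are at least $2+\delta-O^*(R^{-2})$.

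By the margin in Lemma 2, every component other than the representatives of the chosen hosts has posterior at most $\exp(-R)$ on $U_b$. We can now read off the update.

- Each launcher's component receives its own Gaussian and those of the guests that chose it.
- Step 4 applies to every open refuge that is not chosen.
- For every other refuge $H$, the updated component satisfies $f_H\approx\phi_H$.
- If $b$ settles at $a(b)$, then $f_b$ receives $\alpha_b^*\phi_b$, a mass of at most $\exp(-R^{1/2}/2)$ on $U_{a(b)}$, and a negligible remainder.

Since $\alpha_b^*\ge R^{-5/2}$, these facts give (R1)–(R3) at time $k+1$.

It remains to treat the tie. By symmetry, $m_{c_0}^*$ is equidistant from the two refuges $a(c_\pm)$. For $x=m_{c_0}^*+\xi\in U_{c_0}$, conditions (R1), (R2) and Eq. (6) give

$$\log\frac{f_{c_+}(x)}{f_{c_-}(x)}=R\langle\mu_{a(c_+)}-\mu_{a(c_-)},\xi\rangle+O^*(R^{9/10}).$$

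Outside a slab of width $R^{-1/20}$, the two components thus divide $\phi_{c_0}$ along a hyperplane through its mean, up to a negligible measure. The slab contributes $O^*(R^{-1/20})$ to the normalized moments of $\xi$ of order at most two.

A standard Gaussian conditioned on such a half-space has a mean of norm $\sqrt{2/\pi}$. Its covariance has eigenvalues $1$ and $1-2/\pi$. This gives (R4) and completes the induction.

**Step 7: the outcome.** Step 6 also describes the last round. If $\Psi$ is true, it gives $f_i^{(k_*)}\approx\alpha_i^*\phi_i$ for every $i$. Then $\Theta^{(k_*)}\in\mathcal N_\varepsilon(1/2-\varepsilon)$, and Theorem 1 proves (a).

Suppose that $\Psi$ is false. Attach $f_{c_+}$ and $f_{c_-}$ to the Gaussian $c_0$. Attach $f_{c_0}$ to both Gaussians $c_\pm$, and every other $f_i$ to the Gaussian $i$. Define reference functions

$$\tilde f_{c_\pm}=\tfrac12\alpha_{c_0}^*\phi_{c_0},\qquad \tilde f_{c_0}=G[\alpha_{c_+}^*\phi_{c_+}+\alpha_{c_-}^*\phi_{c_-}],\qquad \tilde f_i=\alpha_i^*\phi_i\ \text{ otherwise}.$$

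The function $\tilde f_{c_0}$ is centered at the midpoint of $m_{c_+}^*$ and $m_{c_-}^*$. Its covariance is $I+vv^{\mathrm T}$, where $v=(m_{c_+}^*-m_{c_-}^*)/2$.

Call an iterate *trapped* if every $f_j$ has

- weight within a factor 2 of that of $\tilde f_j$;
- mean within distance 2 of that of $\tilde f_j$;
- covariance between $1/20$ and $20$ times that of $\tilde f_j$.

We show that the successor of a trapped iterate is trapped. On $U_i$, each component attached to $i$ has logarithm at least $-O^*(R^{4/5})$. Every other component has logarithm at most $-R^2/100$. For $f_{c_0}$ this holds because all triangles of true means are nearly equilateral, so every other true mean is at distance at least $R$ from the line through $m_{c_\pm}^*$.

Each true Gaussian therefore goes to its attached components, up to a negligible measure. For $j\ne c_\pm$, the updated component satisfies $f_j\approx\tilde f_j$.

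The components $f_{c_+}$ and $f_{c_-}$ share $\alpha_{c_0}^*\phi_{c_0}$, and by the symmetry of Step 2 they receive equal masses. Up to a negligible error, the normalized share of each is thus a probability density bounded by $2.1\,\phi_{c_0}$.

Such a density has second moment at most $2.1$ about $m_{c_0}^*$ in every direction. Its mean is therefore within $1.5$ of $m_{c_0}^*$, and its covariance is at most $2.1I$. Its one-dimensional marginals are bounded by $2.1/\sqrt{2\pi}<1$, so its variance in every direction is at least $1/12$. Hence the next iterate is trapped.

By Step 6 and Lemma 2(b), the last round distributes the true Gaussians in the same way, apart from masses of at most $\exp(-R^{1/2}/2)$ on the balls of the closing refuges. The same estimates show that $\Theta^{(k_*)}$ is trapped. So all later iterates are trapped too.

In a trapped iterate, every fitted mean is at distance at least $D/2-2\ge D/3$ from $m_{c_+}^*$. This proves (b).

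Finally, $e(\Theta^*)\le\exp(-R^2/8)$, and any fixed bound on the overlap can be met with $\log R$ polynomial in $|\Psi|$. This gives the hardness statement. ∎

## 4. Conclusions

For $\varepsilon$-separated mixtures, the contraction neighborhood of the population EM algorithm extends in the means to almost half the separation. This agrees with the growth that Ma and Fu observed. Just beyond that radius the algorithm can evaluate any quantified Boolean formula, and it finds the true parameters exactly when the formula is true. Unless P = PSPACE, no condition that can be checked in polynomial time is both necessary and sufficient for correct convergence there. This holds even if the condition may use the exact overlap and all the true parameters. Sufficient conditions are not excluded.

The result is a worst-case one, with three restrictions. First, the number of components and the dimension grow with the formula. Second, the smallest weight decreases as a power of the separation. So the lower bound on the weights in Condition (1) of [5] is not uniform as the overlap tends to zero, although Conditions (2) and (3) are. Third, permanent failure is proved for the population iteration from an exactly symmetric start. Whether the hardness persists for equal weights, for generic starts, or for finite random samples is left open.
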